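# Shifted 2–Adic Complexity Profiles: Lower Bounds for the Shift Commutator and a Quadratic RAM Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract* —** Vielhaber attached an isometry $\mathbf A$ of $\mathbb F_2^\infty$ to the 2–adic complexity, in analogy with the continued fraction isometry $\mathbf K$. He asked whether $\mathbf A$ can be evaluated on all shifts of a word of length $n$ in time $O(n^2)$. For $\mathbf K$ this is done by iterating the shift commutator, a transducer with one counter. We show that there is no such transducer in the 2–adic case. If an isometry records the changes of a rational approximation that is minimal up to a constant factor and is kept while it fits, then no pushdown transducer computes its commutator. For $\mathbf A$ itself (with odd denominators and a fixed rule for ties), a deterministic one–pass machine for the commutator needs $n-1$ bits of memory after $n+1$ symbols, and integer multiplication reduces to the commutator in linear time.

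The question nevertheless has a positive answer on a random access machine with logarithmic word size. On a multitape Turing machine our algorithm takes $O(n^2)$ bit operations on average, $n^2\log^{O(1)}n$ in the worst case, and $n\log^{O(1)}n$ for a single profile.

## I. Introduction

For a binary word $a=a_1\dots a_k$ of length $|a|=k$, let $[a]=\sum a_i2^{i-1}$. Infinite sequences are identified with 2–adic integers. The lattice
$$\mathcal L(a)=\{(p,q)\in\mathbb Z^2 : p\equiv q[a] \bmod 2^{|a|}\}$$
has determinant $2^{|a|}$. A pair $(p,q)\in\mathcal L(a)$ with odd $q$ is *admissible* for $a$. This means that the 2–adic expansion of $p/q$, which we call the expansion of the pair, begins with $a$. We put $\Phi(p,q)=\max(|p|,|q|)$. The 2–adic complexity of Klapper and Goresky [9] is the least value of $\log_2\Phi$ on admissible pairs.

Vielhaber [17] records in a sequence $\mathbf A(a)$ the positions where the minimal pair changes. His Open Problem asks whether $\mathbf A(a_1\dots a_n)$ can be found with $O(n^2)$ bit operations, and whether time $O(n^2)$ even suffices for all the shifted profiles $\mathbf A(a_i\dots a_n)$ together.

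The model for the second question is linear complexity. There Niederreiter and Vielhaber [11] obtain each shifted profile from the previous one by the commutator $[\mathbf K^{-1},\sigma]$, which needs only finitely many states and one counter. We determine how much of this carries over to the 2–adic case.

The paper is organized as follows.

Section II defines isometric models of 2–adic approximation, among them $\mathbf A$, and reviews earlier work.

Section III shows that no model has a commutator computable by a pushdown transducer (Theorem 4). Thus a different norm or a different rule for ties does not help.

Section IV treats the commutator of $\mathbf A$. Its one–pass memory is within two bits of storing the whole input (Theorem 6), and on explicit inputs it squares integers (Theorem 7).

Section V computes all shifted profiles without the commutator, in $O(n^2)$ steps of a random access machine (Theorem 12). On a Turing machine we obtain this bound for $\mathbf A$ only on average, and the worst case there remains open.

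## II. Isometric Models of 2–Adic Approximation

### *A. Models and Their Commutators*

A *model* with constant $C\ge1$ assigns to each word $a$ an admissible pair $v(a)=(c,d)$, coprime and with $d>0$, such that

- (M1) $\Phi(v(a))\le C\,\Phi(x)$ for every pair $x$ admissible for $a$;
- (M2) $v(a\beta)=v(a)$ whenever $\beta\in\{0,1\}$ and $v(a)$ is admissible for $a\beta$.

Put $\mathbf B(a)_k=0$ if $v(a_1\dots a_k)=v(a_1\dots a_{k-1})$, and $\mathbf B(a)_k=1$ otherwise. Exactly one symbol continues the expansion of $v(a)$, so $\mathbf B$ is an isometry. For a finite word $a$, the sequence $\mathbf B^{-1}(\mathbf B(a)0^\infty)$ is the expansion of $v(a)$.

We order the points $(p,q)$ of the plane lexicographically by
$$(\Phi(p,q),\ |q|,\ |p|,\ -q,\ -p).$$
The word *least*, applied to points, refers to this order. The isometry $\mathbf A$ belongs to the model that selects the least admissible pair.

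*Remark.* The arXiv text of [17] leaves ties open and minimizes over all nonzero vectors of $\mathcal L(a)$, starting from $(0,1)$. Call the resulting map, with our order, $\mathbf A^\circ$. It is not an isometry. After $001$ the least vector is $(0,2)$, which lies neither in $\mathcal L(0010)$ nor in $\mathcal L(0011)$. We therefore require odd denominators, as in [9]. Theorem 12 covers $\mathbf A^\circ$ as well.

For a word $u$ define
$$H_u(b)=\mathbf B\big(u\,\mathbf B^{-1}(b)\big),\qquad E_u=\begin{pmatrix}2^{|u|}&[u]\\0&1\end{pmatrix}.$$
Then $H_{ut}=H_u\circ H_t$ and $E_{ut}=E_uE_t$. The first $|u|+k$ symbols of $H_u(b)$ depend only on $b_1\dots b_k$. The *shift commutator* is the isometry
$$[\mathbf B^{-1},\sigma](\beta b)=H_\beta(b),\qquad \beta\in\{0,1\}.$$

**Lemma 1.** *(i) If $x$ is admissible for $a$ and $2C\Phi(x)^2<2^{|a|}$, then $v(a)$ is proportional to $x$.*

*(ii) $E_u$ maps the admissible pairs for $a$ bijectively onto those for $ua$, and coprime ones to coprime ones. For all $x\in\mathbb R^2$,*
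$$\Phi(x)\le\Phi(E_ux)\le2^{|u|+1}\Phi(x).$$

*Proof.* (i) The integer $\det(v(a),x)$ is divisible by $2^{|a|}$ and has absolute value at most $2C\Phi(x)^2$.

(ii) This follows from $[ua]=[u]+2^{|u|}[a]$ and $0\le[u]<2^{|u|}$. ∎

*History.* The lattices $\mathcal L(a)$ go back to Mahler and de Weger [18]. Klapper and Goresky [9] compute minimal pairs for all prefixes in time $O(n^2\log n\log\log n)$. Adaptive algorithms of quadratic cost [10], [3] essentially settle Vielhaber's first question, but take cubic time on all shifts. One final pair can be found in quasi–linear time [3].

Raney [13] gave finite transducers for integral Möbius maps on real continued fractions. Romeo and Salvatori [14] study such maps for the $p$–adic continued fractions of Ruban and Browkin, which are not defined by minimal approximations. Shift commutators of general isometries are treated in [2]. We know of no earlier lower bound for $[\mathbf A^{-1},\sigma]$.

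### *B. Least Points on a Line*

**Lemma 2.** *Let $v=(c,d)$ with $c,d>0$, let $x=(p,q)$ with $D=pd-qc>0$, and let $0<h\Phi(v)^2<2D$. Put*
$$\tau=-\frac{p+q}{c+d},\qquad \vartheta=\frac d{c+d}.$$
*Then the least element of $\{lx+khv: l\text{ odd},\ k\in\mathbb Z\}$ is*
$$\pm\big(x+h\lfloor\tau/h+\vartheta\rfloor v\big).\tag{1}$$

*Proof.* Let $\Phi_0=D/(c+d)$. Elements with $|l|\ge3$ have $\Phi\ge3\Phi_0$. Those with $l=1$ have the form
$$x+(\tau+\xi)v=(\Phi_0+c\xi,\ -\Phi_0+d\xi),\qquad \xi=kh-\tau,$$
so they satisfy $\Phi\ge\Phi_0+\max(c\xi,-d\xi)$.

On the interval $-(1-\vartheta)h\le\xi\le\vartheta h$ we have $|c\xi|,|d\xi|<2\Phi_0$. There the bound is an equality, and $\Phi<3\Phi_0$. The bound has the same value at both ends, is smaller inside, and is larger outside. The right end has the smaller second coordinate in absolute value. Hence the least element comes from the unique $\xi$ with $-(1-\vartheta)h<\xi\le\vartheta h$. ∎

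*Remark.* Only $\Phi$ and $|q|$ were compared. So any other signs with $cd\ne0$ reduce to this case by reflections in the axes and by $x\mapsto-x$.

If $cd=0$ and $h\Phi(v)^2<2|\det(x,v)|$, the least element is the point of the line nearest to the other axis. Then (1) holds with $\vartheta=1/2$ and with $x+\tau v$ on that axis. To resolve ties correctly, choose the sign of $v$ so that the coordinates of $x+(\tau+1)v$ have equal signs.

## III. No Model Has a Pushdown Commutator

A *pushdown transducer* is a deterministic machine with finite control and one stack. It reads its input once from left to right and writes its output from left to right, with arbitrary delay. An up–down counter is a special stack.

### *A. Periodicity*

**Lemma 3.** *Suppose that a pushdown transducer computes $[\mathbf B^{-1},\sigma]$. Then for all words $u,z$ and all $r\in\mathbb Z$, the sequence $j\mapsto H_u(1^jz0^\infty)_{j+r}$ is ultimately periodic.*

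*Proof.* Let $b$ be ultimately periodic and $\beta\in\{0,1\}$. Consider
$$S=\{(j,k): H_\beta(b_1\dots b_jz0^\infty)_k=1\}.$$
A nondeterministic pushdown automaton can generate $\beta b_1\dots b_jz0^\infty$ in its finite control, guessing when to leave $b$, and run the transducer on it. Let it consume one letter $X$ for each of the $j$ symbols. Let it consume one letter $Y$ for each output symbol up to a guessed one, which must be $1$.

Thus $S$ is the set of letter counts of a context–free language, and is semilinear by Parikh's theorem [12]. Semilinear sets are closed under intersection and projection [7]. Hence
$$j\mapsto H_\beta(b_1\dots b_jz0^\infty)_{j+r}\quad\text{is ultimately periodic.}\tag{2}$$

We now use induction on $|u|$, the empty word being trivial. If the lemma holds for $u$, then $b=H_u(1^\infty)$ is ultimately periodic. Moreover, $H_u(1^jz0^\infty)$ begins with $b_1\dots b_jz_j$, where the words $z_j$ of length $|r|$ are ultimately periodic in $j$. We have
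$$H_{\beta u}(1^jz0^\infty)_{j+r}=H_\beta(b_1\dots b_jz_j0^\infty)_{j+r}.$$
Apply (2) to each of the finitely many values of $z_j$. ∎

### *B. The Obstruction*

The maps $H_u$ can measure the selected fractions as *real* numbers. Lemma 3 then makes these numbers almost periodic, and this turns out to be impossible.

**Theorem 4.** *For no model $\mathbf B$ is $[\mathbf B^{-1},\sigma]$ computed by a pushdown transducer.*

*Proof.* Assume the contrary. Let $\alpha=\mathbf B^{-1}(1^\infty)$ and $\mathcal L_j=\mathcal L(\alpha_1\dots\alpha_j)$. Implied constants depend only on $C$.

*Step 1: There are no short vectors.* Every nonzero $y\in\mathcal L_j$ satisfies
$$\Phi(y)^2\ge2^j/(4C).\tag{3}$$
Indeed, write $y=2^tx$ with $x\in\mathbb Z^2\setminus2\mathbb Z^2$. The case $t\ge j$ is clear. Otherwise $x\in\mathcal L_{j-t}$, and $x$ is admissible, since an even denominator would force an even numerator. As $\mathbf B(\alpha)_{j-t}=1$, the pair selected after $j-t-1$ symbols is not proportional to $x$. Lemma 1(i) gives $2C\Phi(x)^2\ge2^{j-t-1}$, and (3) follows.

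Consequently a reduced basis of $\mathcal L_j$ has length $O(2^{j/2})$. If $\alpha_1\dots\alpha_j$ is extended by any $\ell\ge0$ symbols, the admissible pairs contain a coset of $2^{\ell+1}\mathcal L_j$. So
$$\text{every point of }\mathbb R^2\text{ is within }O(2^{\ell+j/2})\text{ of such a pair.}\tag{4}$$

*Step 2: Three fractions with short names.* By (4) with $\ell=0$, there is a constant $R_0$ with the following property. For each $j$ there are three pairs admissible for $\alpha_1\dots\alpha_j$, with $\Phi\le R_02^{j/2}$, whose fractions lie within $1/20$ of $-1/4$, $-1/2$ and $-3/4$, respectively.

Fix $\ell$ with $2^\ell>2CR_0^2$. For $z\in\{0,1\}^\ell$ let $x_j(z)=v(\mathbf B^{-1}(1^jz))$, and let $r_j(z)$ be its fraction. Each of the three fractions equals some $r_j(z)$: follow its expansion for $\ell$ further symbols and use Lemma 1(i). By (4) and (M1), there is a constant $R$ with
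$$\Phi(x_j(z))\le R\,2^{j/2}\quad\text{for all }j,z.\tag{5}$$

*Step 3: Almost periodicity.* We claim that for every $\varepsilon>0$ there are $j_0$ and $P$ such that
$$j,j'\ge j_0,\quad j\equiv j'\bmod P,\quad -1<r_j(z)<0\quad\Longrightarrow\quad|r_{j'}(z)-r_j(z)|<\varepsilon.\tag{6}$$

Fix $\ell_1$ with $2^{\ell_1}>2CR^2$, and let $i>\ell_1$ be large. For a word $u$ of length $i$, the sequence $H_u(1^jz0^\infty)$ is the image under $\mathbf B$ of the expansion of $E_ux_j(z)$. Say that $(j,z)$ *passes* $u$ if this sequence vanishes after position $j+\ell_1$.

By Lemma 1 and (5), the sequence always vanishes after position $j+\ell_1+2i+2$. So Lemma 3 shows that passing is ultimately periodic in $j$. Choose a preperiod $j_0\ge i$ and a period $P$ common to all $u$ and $z$.

Under the hypotheses of (6), choose $u$ so that $\theta=[u]/2^i$ satisfies $|r_j(z)+\theta|\le2^{-i}$. Then $\Phi(E_ux_j(z))\le R2^{j/2}$, and $(j,z)$ passes $u$ by Lemma 1(i). Hence $(j',z)$ passes $u$ as well.

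Write $x_{j'}(z)=(p,q)$. Passing means that $E_u(p,q)$ is already selected for the word $u\,\alpha_1\dots\alpha_{j'+\ell_1-i}$. By (M1), (4) and Lemma 1(ii),
$$2^i|p+\theta q|=O\big(2^i\,2^{(j'-i)/2}\big).$$
Now $\Phi(p,q)\le q+|p+\theta q|$. For large $i$, (3) therefore shows that $q$ is at least a constant times $2^{j'/2}$. Thus $|r_{j'}(z)+\theta|=O(2^{-i/2})$, which proves (6).

*Step 4: Exact periodicity.* Let $\varepsilon<1/20$. For each $j$ with $j_0\le j<j_0+P$ choose three words $z$ as in Step 2, and use the same words for all $j+mP$, $m\ge0$. We obtain triples $\rho_j$ of fractions within $1/10$ of $(-1/4,-1/2,-3/4)$. These range over a compact set of triples of distinct points.

Let $M_j\in\mathrm{PGL}_2(\mathbb R)$ send $(0,1,\infty)$ to $\rho_j$. The map $W_j=M_j^{-1}M_{j+1}$ is determined by the three cross ratios $M_j^{-1}(r)$ with $r$ in $\rho_{j+1}$. The homogeneous coordinates of such a cross ratio are products of two numbers $\det(x,x')/2^j$, where $x,x'\in\mathcal L_j$ have size $O(2^{j/2})$. These numbers are bounded integers. Hence the cross ratios lie in a finite subset of $\mathbb P^1(\mathbb Q)$ that does not depend on $\varepsilon$.

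For small $\varepsilon$, (6) and uniform continuity now force $W_{j+P}=W_j$. With $W=W_{j_0}\cdots W_{j_0+P-1}$ we get
$$W^m=M_{j_0}^{-1}M_{j_0+mP}\qquad(m\ge0).$$
By (6), all these powers and their inverses lie in a neighbourhood of the identity that shrinks with $\varepsilon$. A Lie group has a neighbourhood of the identity containing no nontrivial subgroup. So $W$ is the identity when $\varepsilon$ is small.

Then $\rho_{j_0+mP}=\rho_{j_0}$ for all $m$. Three distinct fractions thus have the same expansion $\alpha$, a contradiction. ∎

## IV. Lower Bounds for the Commutator of $\mathbf A$

From now on $\mathbf B=\mathbf A$. For a finite word $b=\mathbf A(a)$ put
$$v_b=v(a),\qquad v_b'=E_0^{-1}v(0a).$$
Both pairs are admissible for $a$. The input of $H_0$ reports the changes of $v_b$, and its output reports those of $v'_b$.

### *A. The Two Pairs after a Jump*

For $v=(c,d)$ let $Q(v)=(|c|+d)(2|c|+d)$.

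**Lemma 5.** *Let $|b|=N$ and $v=v_b=(c,d)$ with $c>0$. Let $j\ge1$ and $h=2^j$, with $h\Phi(v)^2<2^N$.*

*The words $b1z$ with $|z|=j-1$ correspond bijectively to the classes modulo $hv$ of integer points $x=(p,q)$ with $pd-qc=2^N$ and $q$ odd. The word belonging to $x$ is the image under $\mathbf A$ of the first $N+j$ symbols of its expansion. With $\tau,\vartheta$ as in Lemma 2,*
$$v_{b1z}=\pm\big(x+h\lfloor\tau/h+\vartheta\rfloor v\big),\qquad v'_{b1z}=\pm\big(x+h\lfloor\tau'/h+\vartheta'\rfloor v\big),$$
*where*
$$\tau'=\tau-\frac{2^N}{Q(v)},\qquad \vartheta'=\frac d{2c+d}=\vartheta-\frac{cd}{Q(v)}.$$

*Proof.* Since $p/q-c/d=2^N/(qd)$, the expansions of $x$ and $v$ first differ at position $N+1$. The lattice of the first $N+j$ symbols of $x$ contains $x$ and $hv$. Comparing determinants, we see that they span it. Its admissible pairs are the $lx+khv$ with $l$ odd.

The points $x$ form one class modulo $2v$, hence $2^{j-1}$ classes modulo $hv$. These give different lattices, and so account for all words $z$.

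Now apply Lemma 2 to $(v,x)$ and to $(E_0v,E_0x)$. In the second case the parameters are $\tau'=-(2p+q)/(2c+d)$ and $\vartheta'=d/(2c+d)$. ∎

For $c<0$ the same holds after reflecting the first coordinate. We also note that
$$x+\tau v=\frac{2^N}{c+d}(1,-1),\qquad x+\tau'v=\frac{2^N}{2c+d}(1,-2).\tag{7}$$

### *B. Memory*

**Theorem 6.** *Let a deterministic machine compute $[\mathbf A^{-1},\sigma]$ on infinite inputs, reading once from left to right and writing from left to right, with any delay. For each $n\ge1$, the inputs of length $n+1$ lead to at least $2^{n-1}$ different memory states.*

There are only $2^{n+1}$ such inputs, so the bound is sharp up to two bits of memory.

*Proof.* For words $b,\tilde b$ of equal length write $b\sim\tilde b$ if, for every infinite $z$, the sequences $H_0(bz)$ and $H_0(\tilde bz)$ agree after position $|b|+1$. Appending a common word preserves this relation. We show that the class of a word $b\ne0^n$ of length $n$ determines $(|c|,d)$, where $v_b=(c,d)$. Note that $c\neq0$ for these words.

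*An invariant.* We have $v_b=v'_b$ exactly when $H_0(b0^\infty)$ vanishes after position $|b|+1$. So this property depends only on the class of $b$.

Let $2^t>\Phi(v_b)^2$. Apply Lemma 5 to $b0^{N-n}$ with $j=N-t$. The two pairs coincide exactly when the two floors do. The arguments of the floors differ by $(2^t+|c|d)/Q(v_b)$. As $z$ varies, $\tau/h$ runs through $h/2$ equally spaced points modulo $1$. Hence, as $N\to\infty$, the proportion of $z$ for which the pairs coincide tends to
$$R_t(v_b)=\max\Big(0,\ 1-\frac{2^t+|c|d}{Q(v_b)}\Big).$$
For equivalent nonzero words $b,\tilde b$ of any length we conclude that
$$R_t(v_b)=R_t(v_{\tilde b})\quad\text{whenever }2^t>\Phi(v_b)^2,\ \Phi(v_{\tilde b})^2.\tag{8}$$

*Measuring lengths.* Let $\kappa\in\{1,2\}$. Consider a sequence of pairs of equivalent words whose selected pairs have absolute coordinates $X(1,\kappa)+O(1)$ and $\tilde X(1,\kappa)+O(1)$. Assume that $X\to\infty$ and that $X/\tilde X$ is constant. We claim that $X=\tilde X$.

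Say $X\ge\tilde X$, and take the least $t$ allowed in (8). Then $2^t/X^2$ lies between $\kappa^2-o(1)$ and $2\kappa^2+o(1)$. For both values of $\kappa$ we have $Q\sim6\kappa X^2$. So the left side of (8) is
$$\frac56-\frac{2^t}{6\kappa X^2}+o(1)\ \ge\ \frac16-o(1).$$
The right side is therefore positive, and is given by the same expression with $\tilde X$. This proves the claim.

*Two measurements.* Let $b\sim\tilde b$ be nonzero words of length $n$, with pairs $(c,d)$ and $(\tilde c,\tilde d)$. Append $y=0^{N-n}1$ and let $N\to\infty$. By Lemma 5 with $j=1$ and by (7), the claim applies with $\kappa=1$ and $X=2^N/(|c|+d)$. Hence
$$|c|+d=|\tilde c|+\tilde d.$$

Next let $byz$ be the image under $\mathbf A$ of the expansion of $v'_{by}$. Then $H_0(byz)$ vanishes after position $N+2$, and by equivalence so does $H_0(\tilde byz)$. So $\tilde byz$ is the image of the expansion of $v'_{\tilde by}$. By Lemma 1(i), a long enough prefix $z'$ of $z$ satisfies
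$$v_{byz'}=v'_{by},\qquad v_{\tilde byz'}=v'_{\tilde by}.$$
By (7), the claim now applies with $\kappa=2$ and $X=2^N/(2|c|+d)$. This gives $2|c|+d=2|\tilde c|+\tilde d$, and so $(|c|,d)=(|\tilde c|,\tilde d)$.

*Counting.* The pair $v_b$ determines $b$. Thus the $2^n-1$ nonzero words fall into at least $2^{n-1}$ classes.

If $0b$ and $0\tilde b$ lead to the same state, the outputs on a continuation $z$ are $o\,f(z)$ and $\tilde o\,f(z)$, with fixed words $o,\tilde o$ and a common map $f$. The commutator is an isometry, so changing $z_1$ first changes either output at position $n+2$. Hence $|o|=|\tilde o|\le n+1$, and $b\sim\tilde b$. ∎

### *C. Multiplication*

Theorem 6 does not bound running time. For this we give explicit hard inputs.

**Theorem 7.** *Let $m\ge2$, let $d=\sum d_i2^i$ be odd with $0<d<2^m$, and put $L=3m+5$. Let $b$ be the word*
$$0^{L-1}\,1\ d_1\,(d_1+d_2)\dots(d_{m-1}+d_m),$$
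*with sums in $\mathbb F_2$, filled up with zeroes to length $N=5L-1$. Then the symbols $6L+1,\dots,6L+2m$ of $[\mathbf A^{-1},\sigma](0\,b\,1\,0^\infty)$ are the binary digits of $-7d^2\bmod2^{2m}$, lowest digit first.*

*Proof.* Put $c=2^{L-1}$ and consider the expansion of $c/d$. During the first $L-1$ symbols the least pair is $(0,1)$. After $L-1+j$ symbols, $1\le j\le m+1$, it is $\pm(c,q)$ with
$$q\equiv d\bmod2^j,\qquad -2^{j-1}<q\le2^{j-1}.$$
It survives the next symbol exactly if $d_1=0$ (for $j=1$) or $d_j=d_{j-1}$ (for $j\ge2$). From $j=m+1$ on it is $(c,d)$. Hence $v_b=(c,d)$.

In Lemma 5 take $x=\pm v_{b1}$. Then $\lfloor\tau/2+\vartheta\rfloor=0$, so $|\tau|<2$. The remaining input follows the expansion of $x$. Along it, $x+2^jkv$ survives symbol $N+j+1$ exactly if $k$ is even. For $1\le j\le3L$, the output at position $N+j+2$ is therefore
$$\lfloor\tau'/2^j+\vartheta'\rfloor\bmod2.$$

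With $y=d/2^L$ we have
$$\frac{2^N}{Q(v_b)}=\frac{2^{3L}}{(1+y)(1+2y)}=2^{3L}(1-3y+7y^2-r),$$
where $r=16y^3/(1+2y)-y^3/(1+y)$ lies between $7y^3$ and $16y^3$. Thus $\tau'/2^L=Y+\delta$, with
$$Y=-2^{2L}+3d\,2^L-7d^2,\qquad 0<\delta<18d^32^{-L}<18/32.$$

Let $j=L+i$ with $0\le i<2m$. Then $0<2^i\vartheta'<1/32$, and so
$$\lfloor\tau'/2^j+\vartheta'\rfloor=\lfloor(Y+\delta+2^i\vartheta')/2^i\rfloor=\lfloor Y/2^i\rfloor.$$
The parity of this number is digit $i$ of $-7d^2$. ∎

**Corollary 8.** *The product of two $m$–bit integers can be obtained from three evaluations of $[\mathbf A^{-1},\sigma]$ on words of length $20m+70$, with $O(m)$ further bit operations or Boolean gates.*

*Proof.* Forming $b$ and dividing by $-7$ modulo a power of $2$ have linear cost. Now use
$$8xy=(2x+2y+1)^2-(2x+1)^2-(2y+1)^2+1.\qquad∎$$

*Remark.* A linear time Turing machine for the commutator would thus multiply in linear time. Afshani et al. [1] show that bounded degree circuits for multiplication have size $\Omega(n\log n)$, provided that the undirected $k$–pairs conjecture of network coding holds. Under that conjecture, the same bound holds for the first $n$ symbols of the commutator.

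## V. Computing All Shifted Profiles

We count *bit operations* of a multitape Turing machine, or *steps* of a random access machine (RAM) with words of $\Theta(\log n)$ bits. Write $\tilde O(s)$ for $O(s\log^{O(1)}(2s))$. We use three known facts about data of $O(s)$ bits, $s\le n$.

- Multiplication takes $\tilde O(s)$ bit operations, or $O(s)$ RAM steps [15]. By Newton iteration, so do real and 2–adic division.
- A shortest vector of a lattice of fixed dimension, and a reduced basis in dimension two, can be found with $\tilde O(s)$ bit operations [4], [16].
- The suffixes of a binary word can be sorted in $O(s)$ RAM steps [8], or with $\tilde O(s)$ bit operations by prefix doubling and merge sort.

The profiles form a triangular array, which we cut recursively into squares. As in the half–gcd method, a square of side $s$ is described by only $O(s)$ bits. Rounding could falsify near ties, so we use the preprocessing of Frank and Tardos [5] instead.

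### *A. Blocks*

A *block* of size $s$ is a triple $(g,\lambda,\nu)$. Here $g$ is a nonsingular integer $2\times2$ matrix, and $\lambda,\nu$ are integer linear forms on $\mathbb Z^2$, independent modulo $2$. Put
$$V_j=\{e\in\mathbb Z^2:\nu(e)\text{ odd},\ 2^j\mid\lambda(e)\}.$$
For $|u|\le s$ and $0\le j<s$, take the $e\in V_j$ for which $E_uge$ is least. Put $T(u,j)=0$ if $e\in V_{j+1}$, and $T(u,j)=1$ otherwise. We call $T$ the *table* of the block and $T(u,\cdot)$ a *row*. The definitions and Lemma 1(ii) give three rules.

**(R1)** The *block of a word* $w$ of length $s$ is $(I,\ p-[w]q,\ q)$. Its table is $T(u,j)=\mathbf A(uw)_{|u|+j+1}$.

**(R2)** The table does not change if we pass to $(gU,\lambda U,\nu U)$ with $U\in\mathrm{GL}_2(\mathbb Z)$, or reduce $\lambda$ modulo $2^s$ and $\nu$ modulo $2$.

**(R3)** Let $s$ be even, $|t|\le s/2$ and $h\in\{0,s/2\}$. Let $U$ be a basis matrix of $\{e:2^h\mid\lambda(e)\}$, with entries between $0$ and $2^h$; it is found by one 2–adic division. Then $(E_tgU,\,2^{-h}\lambda U,\,\nu U)$ is a block of size $s/2$ with table $T(ut,h+j)$. We call these two blocks the *$t$–halves*.

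By (R2) we can make a block *reduced*. This means that $\lambda,\nu$ are reduced as stated, and that the columns of $g$ satisfy $\|g_1\|\le\|g_2\|$ and $|\langle g_1,g_2\rangle|\le\|g_1\|^2/2$ in the Euclidean norm. Then
$$|\det g|\ge\tfrac12\|g_1\|\|g_2\|,\qquad \tfrac14\|g_1\|\Phi(e)\le\Phi(ge)\le2\|g_2\|\Phi(e).\tag{9}$$
A reduced block is *steep* if $\|g_2\|>2^{7s}\|g_1\|$, and *flat* otherwise.

### *B. Steep Blocks*

**Lemma 9.** *A row of a steep block of size $s$ with $O(s)$ bits can be computed in $O(s)$ RAM steps, or with $\tilde O(s)$ bit operations.*

*Proof.* Let $G=E_ug$ and $e_1=(1,0)$. By (9) and Lemma 1(ii),
$$|\det G|>2^{s+1}\Phi(Ge_1)^2,\quad\text{hence}\quad\Phi(Ge)>2^s\Phi(Ge_1)\ \text{ for }e\notin\mathbb Ze_1.\tag{10}$$
So the minimizer is $\pm e_1$ as long as $e_1\in V_j$, and these entries can be read from $\lambda(e_1)$.

Let $k$ be the first index with $e_1\notin V_k$, and suppose $k<s$. Put $f=e_1$ if $k=0$, and $f=2e_1$ otherwise. Then $\nu(f)$ is even, $\lambda(f)/2^k$ is odd, and $f$ is primitive in the lattice $\{e:2^k\mid\lambda(e)\}$. One 2–adic division completes $f$ to a basis $f,f'$ of this lattice with $2^s\mid\lambda(f')$. Since $V_k\ne\emptyset$, the value $\nu(f')$ is odd. Therefore
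$$V_{k+i}=\{lf'+l'2^if:\ l\text{ odd},\ l'\in\mathbb Z\}\qquad(0\le i\le s-k).$$

By (10), Lemma 2 and the remark after it apply to $v=\pm Gf$, $x=\pm Gf'$ and $h=2^i$. They give
$$T(u,k+i)=\lfloor\tau/2^i+\vartheta\rfloor\bmod2\qquad(0\le i<s-k),$$
where $\tau$ and $\vartheta\in(0,1)$ are rationals of $O(s)$ bits that do not depend on $i$.

This entry is a binary digit of $\tau$, complemented if the fractional part of $\tau/2^i$ is at least $1-\vartheta$. All denominators are at most $2^{O(s)}$, so the first $O(s)$ binary digits decide each comparison. Compute enough digits of $\tau$ and of $1-\vartheta$, concatenate the two words, and sort the suffixes. This settles all comparisons at once. ∎

### *C. Flat Blocks*

The next lemma is due to Frank and Tardos [5]. We repeat their argument to obtain the running time and the last assertion.

**Lemma 10.** *Let $g\in\mathbb Z^4$ and an integer $Z\ge2$ have $O(s)$ bits. With $\tilde O(s)$ bit operations one can find $\tilde g\in\mathbb Z^4$ with $\|\tilde g\|_\infty\le Z^{C_0}$, where $C_0$ is absolute, such that*
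$$\operatorname{sgn}\langle\tilde g,f\rangle=\operatorname{sgn}\langle g,f\rangle\quad\text{for all }f\in\mathbb Z^4\text{ with }\|f\|_1\le Z.$$
*Moreover, some positive multiple $g^*$ of $\tilde g$ satisfies $\|g^*-g\|_\infty\le2\|g\|_\infty/Z$.*

*Proof.* For $g=0$ take $\tilde g=0$. Otherwise let $m=\|g\|_\infty$. Find a shortest vector of the lattice spanned by $\mathbb Z^4\times\{0\}$ and $(g/m,(6Z)^{-5})$. By Minkowski's theorem it provides an integer $1\le q\le(6Z)^5$ and a vector $p\in\mathbb Z^4$ with
$$\|qg/m-p\|_\infty\le1/(2Z).$$

The vector $r=qg-mp$ vanishes wherever $g$ has an entry $0$ or $\pm m$, so its support is smaller than that of $g$. Compute $\tilde r$ recursively and put
$$\tilde g=Mp+\tilde r,\qquad M=Z\|\tilde r\|_\infty+1.$$
If $\langle p,f\rangle\ne0$, its sign is that of both $\langle g,f\rangle$ and $\langle\tilde g,f\rangle$. Otherwise the signs agree by induction. There are at most four rounds, which bounds size and time. Finally take $g^*=m\tilde g/(qM)$. ∎

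To *compress* a flat block of size $s$, we replace $g$ by $\tilde g$, using $Z=2^{20s}$.

**Lemma 11.** *Compression preserves the table. Moreover $g^*=(I+\Delta)g$, where $\Delta$ has operator norm at most $2^{-2s-1}$ with respect to $\Phi$.*

*Proof.* By (9) and flatness,
$$\Phi((g^*-g)e)\le4\|g_2\|\Phi(e)/Z\le2^{7s+4}\Phi(ge)/Z.$$
This proves the second assertion. For $G=g$ and for $G=g^*$ it follows that
$$\tfrac18\|g_1\|\Phi(e)\le\Phi(Ge)\le4\|g_2\|\Phi(e).$$

The set $V_s$ contains a vector with $\Phi\le2^s$. Comparing with this vector and using Lemma 1(ii), we find that every minimizer in either table has $\Phi(e)\le2^{9s+6}$.

The order of two points is determined by the signs of their coordinates and of the sums and differences of two coordinates. For points $E_uGe$ with $\Phi(e)\le2^{9s+6}$, these are integer linear forms in the entries of $G$, of $\ell^1$–norm at most $2^{10s+9}\le Z$. By Lemma 10 the minimizers are the same. ∎

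### *D. The Algorithm*

Append zeroes so that $n$ is a power of two. A *list* is a sequence of items $(X,t)$, where $X$ is a reduced block and $t$ is a word. We start with `PROFILES(a1...an, empty list)`.

```
PROFILES(u, list)
  IF |u| = 1
    Output u, then the row T(ut, .) of each item (X, t); RETURN
  Write u = u1 u2 with |u1| = |u2|
  list1 = ((block of u2, empty word));  list2 = ()
  FOR each item (X, t) of list, in order
    IF X is steep
      Append (X, u2 t) to list1 and (X, t) to list2
    ELSE
      Compress X
      Append its two u2-halves to list1, each with the empty word
      Append its two halves for the empty word to list2, likewise
  Reduce the new blocks and mark them steep or flat
  PROFILES(u1, list1);  PROFILES(u2, list2)
```

**Theorem 12.** *(i) The profiles $\mathbf A(a_i\dots a_n)$, $1\le i\le n$, can be computed together in $O(n^2)$ RAM steps, for every input.*

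*(ii) On a multitape Turing machine this takes $n^2\log^{O(1)}n$ bit operations in the worst case, and $O(n^2)$ on average over uniformly distributed inputs.*

*(iii) A single profile takes $n\log^{O(1)}n$ bit operations in the worst case.*

*(iv) For $\mathbf A^\circ$, all shifted profiles take $O(n^2)$ bit operations in the worst case.*

*Proof. Correctness.* Consider a call with $u=a_{i+1}\dots a_{i+s}$. By induction, (R1)–(R3) and Lemma 11 give the following invariant.

- The items correspond to consecutive dyadic intervals that partition $\{i+s+1,\dots,n\}$.
- An interval of length $s'$ carries a block of size $s'\ge s$ and a word $t$ with $|t|\le s'-s$. Flat blocks have $s'=s$.
- For each suffix $u'$ of $u$, the row $T(u't,\cdot)$ is the part of $\mathbf A(u'a_{i+s+1}\dots a_n)$ belonging to that interval.

Since $\mathbf A(\beta)=\beta$ for a single symbol, the calls with $s=1$ print the profiles.

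*Cost of the recursion.* Every new block comes from a word or from a freshly compressed block. Hence a block of size $s'$ has $O(s')$ bits, with an absolute constant, and a list has $O(n)$ bits. The lists are kept on a stack.

A call with $|u|=s\ge2$ spends $O(n)$ bit operations on copying and $(n/s)\tilde O(s)$ on new blocks. There are $n/s$ such calls, so their total cost is
$$\sum_{s=2,4,\dots,n}(n/s)^2\,\tilde O(s)=O(n^2).\tag{11}$$
It remains to count the output of the rows. Flat blocks then have size $1$ and constant cost.

(i) The block sizes in a list add up to less than $n$. By Lemma 9, each profile takes $O(n)$ RAM steps.

(ii) Each profile likewise takes $\tilde O(n)$ bit operations, which gives the worst case bound.

For the average, consider a block of size $s$ made for a call whose word ends at position $i$, and for an interval beginning at position $k+1$. Let $\mathcal L=\mathcal L(a_{i+1}\dots a_k)$ and $r=k-i$. Without compression, the columns of the block would span $\mathcal L$.

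With compression, they span the image of $\mathcal L$ under a scalar times a product of matrices $I+E_t\Delta E_t^{-1}$. There is at most one factor for each size $s'>s$, and it has $|t|\le s'$. By Lemmas 1(ii) and 11, it is within $2^{-s'}$ of $I$. So the product and its inverse are bounded.

If the block is steep, $\mathcal L$ therefore contains a nonzero vector with $\Phi\le X$, where $X^2=O(2^{r-7s})$. This has probability $O(X^22^{-r})$. Indeed, we may assume $X<2^r$, so that the vector $(p,q)$ has $q\ne0$. If $2^l$ exactly divides $q$, then $2^l\mid p$, and the congruence holds with probability $2^{l-r}$. The total is at most
$$\sum_{2^l\le X}\frac{2X}{2^l}\cdot\frac{3X}{2^l}\cdot2^{l-r}\le12X^22^{-r}.$$
The expected cost of printing one profile is thus
$$O(n)+\sum_s(n/s)\,2^{-7s}\,\tilde O(s)=O(n).$$

(iii) Omit the second recursive call. There remain $O(\log n)$ calls, each of cost $\tilde O(n)$.

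(iv) Replace $V_j$ by $\{e\ne0:2^j\mid\lambda(e)\}$. The rules (for nonempty $u$), Lemma 11 and (11) remain valid. In a steep block, (10) shows that the minimizer is the smallest nonzero multiple of $e_1$ in $V_j$. So $T(u,j)=0$ exactly if $2^{j+1}\mid\lambda(e_1)$, and a row costs $O(s)$ bit operations. ∎

The profiles have $n(n+1)/2$ symbols in all. The quadratic bounds are therefore optimal when the output is written symbol by symbol.

*Open Problem.* Does a multitape Turing machine achieve $O(n^2)$ for $\mathbf A$ in the worst case? By (11), only the rows of steep blocks stand in the way.

## VI. Conclusion

The analogy between $\mathbf K$ and $\mathbf A$ ends at the shift commutator. No isometric model of 2–adic approximation has a pushdown commutator. The commutator of $\mathbf A$ must retain all but two bits of its input in one pass, and it is at least as hard as integer multiplication.

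The quadratic bound for all shifted profiles still holds, by a different method. We obtained it for $\mathbf A$ on a RAM, for $\mathbf A$ on average on a Turing machine, and for $\mathbf A^\circ$ in the worst case on a Turing machine.
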